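\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{PCA of high dimensional random walks from pairwise distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) makes a high dimensional random walk look
smooth and low dimensional. Antognini and Sohl-Dickstein found that the $k$th
component of a long walk explains a fraction $6/(\pi^2k^2)$ of the variance
and that the projected trajectory is a Lissajous curve. We give a short proof
that runs backwards from the answer. The Lissajous curve is itself a path with
orthonormal steps, a single martingale inequality shows that the walk has
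nearly the same pairwise distances as such a path, and PCA depends only on
pairwise distances. The proof inverts no matrix, uses only second moments, and
needs no relation between the number of steps and the dimension. It assumes
that the end-to-end distance of the walk concentrates, and we show that this
assumption is also necessary.
\end{abstract}

\section{Introduction}

The parameters of a neural network move through millions of dimensions during
training, and a common way to look at their path is to plot its leading PCA
components \citep{lorch16,li18}. To interpret such a plot one has to know what
pure noise would look like. \citet{antognini18} answered this for a random
walk of $n$ steps. When the walk is long and the dimension is high, the
eigenvalue, the explained variance ratio, and the projected trajectory of the
$k$th component are asymptotically
\begin{equation}
  \label{eq:claim}
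  \lambda_k=\frac12\left[1-\cos\frac{\pi k}{n}\right]^{-1},
  \qquad \frac{6}{\pi^2k^2},
  \qquad \sqrt{\frac{2\lambda_k}{n}}\,\cos\frac{\pi kt}{n}.
\end{equation}
Any two components therefore trace a Lissajous curve.

The effect has been met in several fields, among them protein dynamics
\citep{hess00}, morphometrics \citep{bookstein13}, viral evolution
\citep{moore17}, and econometrics \citep{onatski21}. The shortest derivation
we know is that of \citet{moore17}, who obtain the eigenvalues for Gaussian
steps by sending the dimension to infinity first. \citet{onatski21} give a
rigorous treatment of the joint limit. Both, like \citet{antognini18}, express
the walk through a summation matrix and pass to an inverse whose spectrum can
be found.

Here we start from the curve instead of the walk. One trigonometric identity
shows that the curve in Eq.~\ref{eq:claim}, sampled at half-integer times, has
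orthonormal steps. Its squared distances are thus $|s-t|$, which are the
expected squared distances of the walk. Doob's inequality then controls the
deviations of all these distances by the deviation of one, the distance
between the two ends. The proof occupies
Sections~\ref{sec:prelim}--\ref{sec:pca}. Section~\ref{sec:scope} shows that
it covers every sequence of step distributions for which Eq.~\ref{eq:claim}
is true.

Our geometric viewpoint follows \citet{kabluchko24}, who proved that a high
dimensional walk converges as a metric space to the Wiener spiral, the
continuous curve with orthogonal increments. They too use Doob's inequality,
on the cross terms of the squared distance from the origin. \citet{johnson70}
proved that this curve is unique up to congruence, and \citet{vitale75} used
the uniqueness to expand it in a sine series. Section~\ref{sec:curve} is a
discrete, centered version of that idea, built from the classical discrete
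cosine and sine transforms \citep{strang99}. What we add is the reduction to
the end-to-end distance, the resulting short proof, and the converse.

\section{Random walks in flat space}

\subsection{Preliminaries}
\label{sec:prelim}

Let $x_0=0$ and $x_t=x_{t-1}+\xi_t$ for $1\le t\le n$, where $n\ge2$. The
steps $\xi_t\in\mathbb{R}^d$ are independent samples from a distribution with
mean zero and covariance $\Sigma$, scaled so that
$\Tr\Sigma=\E\|\xi_t\|^2=1$. Write
\begin{equation}
  D_{st}=\|x_s-x_t\|^2,\qquad \Delta_{st}=D_{st}-|s-t|,\qquad
  \delta=\frac1n\,\E|\Delta_{1n}|,
\end{equation}
for $1\le s,t\le n$. The number $\delta$ is the relative fluctuation of the
squared end-to-end distance, and the high dimensional limit will mean
$\delta\to0$. For isotropic Gaussian steps, for example, $D_{1n}$ is
$(n-1)/d$ times a $\chi^2_d$ variable, so $\delta\le\sqrt{2/d}$ for every $n$.

Let $X$ have rows $x_1,\dots,x_n$, let $C=I-\frac1n\one\one^T$ be the
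centering matrix, and let $G=CXX^TC$ have eigenvalues
$\mu_1\ge\dots\ge\mu_n$. By the singular value decomposition of $CX$, the
projection of the centered trajectory onto the $k$th principal axis and the
corresponding explained variance ratio are
\begin{equation}
  y_k=\sqrt{\mu_k}\,q_k\in\mathbb{R}^n,\qquad \rho_k=\mu_k/\Tr G,
\end{equation}
where $q_k$ is a unit eigenvector of $G$ for $\mu_k$, whose sign we are free
to choose. (Projecting the uncentered trajectory adds a constant to $y_k$.)
Since $D_{st}=\|x_s\|^2+\|x_t\|^2-2\langle x_s,x_t\rangle$, $C\one=0$, and
$D_{tt}=0$, we have
\begin{equation}
  \label{eq:gram}
  G=-\frac12\,CDC,\qquad \Tr G=\frac1{2n}\sum_{s,t}D_{st}.
\end{equation}
This is the familiar fact that PCA sees only pairwise distances
\citep{gower66}.

We use two textbook inequalities. \emph{Doob's inequality} says that a
nonnegative submartingale $L_1,\dots,L_n$ satisfies
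$\Prob(\max_tL_t\ge a)\le\E L_n/a$ for $a>0$. \emph{Weyl's inequality} says
that the $k$th largest eigenvalues of two symmetric matrices differ by at most
the operator norm $\|\cdot\|_2$ of their difference.

\subsection{A Lissajous curve with orthonormal steps}
\label{sec:curve}

For $1\le k<n$ consider the discrete cosines and sines
\[
  u_k(t)=\sqrt{\tfrac2n}\,\cos\frac{\pi k(t-\frac12)}{n}\quad(1\le t\le n),
  \qquad
  w_k(t)=\sqrt{\tfrac2n}\,\sin\frac{\pi kt}{n}\quad(1\le t<n).
\]
Each family is orthonormal, and each $u_k$ sums to zero.\footnote{For an
integer $0<|m|<2n$, the geometric series shows that $\cos(\pi m\tau/n)$ sums
to zero over any $2n$ values of $\tau$ spaced by one. A product of two of our
cosines or two of our sines is
$\frac1n[\cos(\pi(j-k)\tau/n)\pm\cos(\pi(j+k)\tau/n)]$, so it sums to $2$ if
$j=k$ and to $0$ otherwise. Take $\tau=\pm\frac12,\dots,\pm(n-\frac12)$ for
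the cosines and $\tau=-n+1,\dots,n$ for the sines, which vanish at $0$ and
$n$. All summands are even in $\tau$, so restricting to $0<\tau<n$ halves each
sum. The case $m=k$ gives $\sum_tu_k(t)=0$.} The $\lambda_k$ of
Eq.~\ref{eq:claim} satisfy $1/\sqrt{\lambda_k}=2\sin(\pi k/2n)$. Define a
Lissajous curve $c_1,\dots,c_n$ in $\mathbb{R}^{n-1}$ by its coordinates
\[
  c_{t,k}=\sqrt{\lambda_k}\,u_k(t).
\]
The curve is centered and its coordinates are orthogonal, so it is already
written in its principal axes. Its Gram matrix is
$G_0=\sum_k\lambda_ku_ku_k^T$, with eigenvalues
$\lambda_1>\dots>\lambda_{n-1}$ and $0$.

The identity $\cos(a-b)-\cos(a+b)=2\sin a\sin b$ gives
\begin{equation}
  \label{eq:steps}
  c_{t,k}-c_{t+1,k}=w_k(t).
\end{equation}
The square matrix $(w_k(t))_{t,k}$ has orthonormal columns and hence
orthonormal rows. \emph{The steps of the curve are therefore orthonormal}, and
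$\|c_s-c_t\|^2=|s-t|$. Applying Eq.~\ref{eq:gram} to the walk and to the
curve, we find
\begin{equation}
  \label{eq:compare}
  G=G_0-\frac12\,C\Delta C,\qquad
  \Tr G_0=\frac1{2n}\sum_{s,t}|s-t|=\frac{n^2-1}{6}.
\end{equation}

\citet{moore17} and \citet{antognini18} model infinite dimension by taking
the steps of the walk to be orthonormal, and in that setting the proof is
finished. Then $\Delta=0$, so for every $k<n$ we have exactly
$\mu_k=\lambda_k$, $y_k(t)=c_{t,k}$, and $\rho_k=6\lambda_k/(n^2-1)$, which
tends to $6/(\pi^2k^2)$ as $n\to\infty$. The next two subsections treat the
actual random walk.

\subsection{Convergence of the pairwise distances}
\label{sec:doob}

We measure the error by the largest row sum,
\[
  \varepsilon=\frac1{n^2}\max_t\sum_{s=1}^n|\Delta_{st}|.
\]
For fixed $s$ the sequence $(\Delta_{st})_{t\ge s}$ is a martingale starting
at zero, because its increment
$2\langle x_t-x_s,\xi_{t+1}\rangle+\|\xi_{t+1}\|^2-1$ has mean zero given
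$\xi_1,\dots,\xi_t$. Its absolute value is then a submartingale, and so is
$L_t=\sum_{s\le t}|\Delta_{st}|$. The steps are identically distributed, so
\[
  \E|\Delta_{sn}|=\E|\Delta_{1,n-s+1}|\le\E|\Delta_{1n}|=n\delta,
\]
and $\E L_n\le n^2\delta$. By Doob's inequality,
$\max_tL_t\ge\eta n^2/2$ has probability at most $2\delta/\eta$. Reversing the
order of $\xi_2,\dots,\xi_n$ preserves their joint law and turns $\Delta_{st}$
into $\Delta_{n+1-s,n+1-t}$, so the sums over $s\ge t$ obey the same bound.
Hence
\begin{equation}
  \label{eq:doob}
  \Prob(\varepsilon\ge\eta)\le4\delta/\eta\qquad\text{for all }\eta>0.
\end{equation}
This is the only probabilistic step.

\subsection{PCA variances and the projected trajectory}
\label{sec:pca}

It remains to check that a small $\varepsilon$ changes the PCA only a little.
Fix $k$ and let $n>k$. Below, all implied constants depend on $k$ alone, and
$\varepsilon$ is smaller than a sufficiently small such constant. Both
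$\lambda_k$ and its distance to the other eigenvalues of $G_0$ are of exact
order $n^2$. Indeed, after division by $n^2$ they are positive for each $n$
and have positive limits, since $\lambda_j/n^2\to1/(\pi j)^2$.

Let $H=G-G_0=-\frac12C\Delta C$. The largest absolute row sum
$\|\cdot\|_\infty$ is submultiplicative and bounds every eigenvalue, and
$\|C\|_\infty\le2$. As $H$ is symmetric,
$\|H\|_2\le\|H\|_\infty\le2\varepsilon n^2$. Also
$|\Tr H|\le\varepsilon n^2/2$ by Eq.~\ref{eq:gram}. Weyl's inequality now
gives
\begin{equation}
  \label{eq:values}
  \mu_k=\lambda_k\,(1+O(\varepsilon)),\qquad
  \rho_k=\frac{6\lambda_k}{n^2-1}\,(1+O(\varepsilon)).
\end{equation}

For the eigenvector we use the usual residual argument \citep[cf.][]{davis70}.
The vector $(G_0-\lambda_kI)q_k=(\mu_k-\lambda_k)q_k-Hq_k$ has length
$O(\varepsilon n^2)$. Expanding $q_k$ in the eigenbasis of $G_0$, we see that
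its component orthogonal to $u_k$ has length $O(\varepsilon)$. Both are unit
vectors, so choosing the sign with $\langle q_k,u_k\rangle\ge0$ gives
$\|q_k-u_k\|=O(\varepsilon)$.

To obtain a bound at every time $t$, write
\[
  \mu_kq_k-\lambda_ku_k=G(q_k-u_k)+Hu_k .
\]
If $\bar x$ is the mean of the trajectory, convexity gives
$\|x_t-\bar x\|^2\le\frac1n\sum_sD_{st}\le(1+\varepsilon)n$. The entries
$\langle x_s-\bar x,x_t-\bar x\rangle$ of $G$ are thus $O(n)$, and its rows
have length $O(n^{3/2})$. The entries of $Hu_k$ are at most
$\|H\|_\infty\sqrt{2/n}$ in size. Every entry of the right hand side is
therefore $O(\varepsilon n^{3/2})$. Dividing by
$\sqrt{\mu_k}=\sqrt{\lambda_k}\,(1+O(\varepsilon))$, which is of order $n$,
yields
\begin{equation}
  \label{eq:curve}
  y_k(t)=\sqrt{\frac{2\lambda_k}{n}}
  \left[\cos\frac{\pi k(t-\frac12)}{n}+O(\varepsilon)\right]
  \qquad\text{uniformly in }1\le t\le n.
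\end{equation}
Replacing $t-\frac12$ by $t$ changes the cosine by at most $\pi k/2n$.
Together with Eq.~\ref{eq:doob}, this proves the result.

\begin{theorem}
Fix $k\ge1$. Consider any sequence of random walks as in
Section~\ref{sec:prelim}, in which $n>k$, $d$, and the step distribution may
all vary, and suppose that $\delta\to0$. Then $\varepsilon\to0$ in
probability, and Eqs.~\ref{eq:values} and~\ref{eq:curve} hold with probability
tending to one. If also $n\to\infty$, then in probability
\begin{equation}
  \label{eq:limit}
  \frac{\mu_k}{\lambda_k}\to1,\qquad
  \rho_k\to\frac{6}{\pi^2k^2},\qquad
  \max_{1\le t\le n}\left|\frac{y_k(t)}{\sqrt{2\lambda_k/n}}
  -\cos\frac{\pi kt}{n}\right|\to0 .
\end{equation}
\end{theorem}

The projection onto any fixed set of components, divided by $\sqrt n$, thus
converges uniformly to a Lissajous curve. In the limit the first component
explains about 61\% of the variance and the first two about 76\%.

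\subsection{Which step distributions are covered}
\label{sec:scope}

The variable $\Delta_{1n}/n$ has mean zero and is at least $-1$. Its negative
part is therefore bounded and has mean $\delta/2$, so
\begin{equation}
  \label{eq:criterion}
  \delta\to0\quad\Longleftrightarrow\quad
  \Prob(\Delta_{1n}<-\eta n)\to0\ \text{ for every }\eta>0.
\end{equation}

\paragraph{The original premise implies ours.}
\citet{antognini18} work from the premise $RR^T\to I$, where $R$ has rows
$\xi_1,\dots,\xi_n$. We read this as convergence in probability of
$r=\|RR^T-I\|_2$ to zero, which for fixed $n$ is entrywise convergence. With
$a=(0,1,\dots,1)^T$ we have $|\Delta_{1n}|=|a^T(RR^T-I)a|\le rn$, so
$\delta\to0$ by Eq.~\ref{eq:criterion}. This stronger premise also lets $k$
grow with $n$ in the eigenvalue formula. Indeed $CX=BR$ for a deterministic
matrix $B$, and the case $R=I$ shows that $BB^T=G_0$. Hence
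$(1-r)G_0\preceq G\preceq(1+r)G_0$, and the min-max principle gives
$|\mu_k/\lambda_k-1|\le r$ for all $k<n$.

\paragraph{A direct criterion.}
Expand
$\Delta_{1n}=\sum_t(\|\xi_t\|^2-1)+2\sum_{s<t}\langle\xi_s,\xi_t\rangle$,
with indices from $2$ to $n$. The inner products are uncorrelated, with mean
zero and variance $\Tr\Sigma^2$, so
\[
  \delta\le\sqrt{2\Tr\Sigma^2}
  +\E\left|\frac1n\sum_{t=2}^n(\|\xi_t\|^2-1)\right| .
\]
The first term vanishes when the effective dimension $1/\Tr\Sigma^2$ diverges.
The second is at most $\E|\|\xi_1\|^2-1|$. By the law of large numbers, this
covers steps whose coordinates are independent copies of any fixed centered
variable of variance one, divided by $\sqrt d$, as $d\to\infty$ with $n$
arbitrary. Splitting $\|\xi_t\|^2$ at a level $M$ also bounds the second term
by $\sqrt{M/n}+2\,\E[\|\xi_1\|^2;\|\xi_1\|^2>M]$. It therefore vanishes when
$n\to\infty$ and the squared step lengths are uniformly integrable, the
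setting of \citet{kabluchko24}.

\paragraph{The hypothesis is necessary.}
\citet{antognini18} remark that a finite covariance of rank much larger than
$n$ is enough. Taken literally this is false. Let a step be zero with
probability $1-1/d$ and otherwise uniform on the vectors $\pm\sqrt d\,e_i$.
Then $\Sigma=I/d$ has full rank, but with probability at least $1-n/d$ the
walk never moves.

The exact condition is $\delta\to0$. Suppose that the Lissajous formula holds,
meaning that $\max_t|y_k(t)-c_{t,k}|=o_P(\sqrt n)$ for each fixed $k<n$. Since
$\lambda_k\le n^2/4k^2$, we have $(c_{n,k}-c_{1,k})^2\le2n/k^2$, and these
terms sum to $\|c_n-c_1\|^2=n-1$. Projection cannot increase distances, so for
each fixed $J$,
\[
  D_{1n}\ \ge\sum_{k\le\min(J,n-1)}\bigl(y_k(n)-y_k(1)\bigr)^2
  \ \ge\ n-1-\frac{2n}{J}-o_P(n).
\]
As $J$ is arbitrary, Eq.~\ref{eq:criterion} gives $\delta\to0$.

\section{Generalizations}

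Section~\ref{sec:pca} applies to any path with small $\varepsilon$. Suppose
that $\max_t\|z_t-x_t\|\le h\sqrt n$. Then $\|z_s-z_t\|^2$ differs from
$D_{st}$ by at most $4h\sqrt{nD_{st}}+4h^2n$, and by Cauchy--Schwarz the error
of the path $z$ is at most $\varepsilon+4h\sqrt{1+\varepsilon}+4h^2$. So when
$\delta\to0$ and $n\to\infty$, as we now assume, Eq.~\ref{eq:limit} holds for
every path that stays within $o_P(\sqrt n)$ of the walk. We give two examples.
We do not treat the further formulas of \citet{antognini18} for momentum at
finite $n$ or for strong potentials.

\subsection{Momentum}

Fix $0\le\gamma<1$, and let $v_t=\gamma v_{t-1}+\xi_t$ and $z_t=z_{t-1}+v_t$,
both starting from zero. Summing gives $(1-\gamma)z_t=x_t-\gamma v_t$, and
$\|v_t\|\le\max_s\|\xi_s\|/(1-\gamma)$. For $t\ge2$, average the inequality
$\|\xi_t\|^2\le2D_{st}+2D_{s,t-1}$ over $\ell$ consecutive indices $s$ that
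include $t$. This gives $\|\xi_t\|^2\le4\ell+4\varepsilon n^2/\ell$. Taking
$\ell=\lceil\theta n\rceil$ for arbitrarily small $\theta>0$, and using
$\E\|\xi_1\|^2=1$, we get $\max_t\|\xi_t\|=o_P(\sqrt n)$. Thus
Eq.~\ref{eq:limit} holds for $(1-\gamma)z_t$: in the limit, momentum only
rescales the curve.

\subsection{The early phase of an Ornstein--Uhlenbeck process}

Let $z_t=(1-\alpha)z_{t-1}+\xi_t$ with $z_0=0$ and $0\le\alpha\le1$. Then
$x_t-z_t=(1-\alpha)(x_{t-1}-z_{t-1})+\alpha x_{t-1}$, so
$\|x_t-z_t\|\le\alpha n\max_s\|x_s\|$. Doob's inequality for $\|x_s\|^2$ shows
that the maximum is $O_P(\sqrt n)$. Thus Eq.~\ref{eq:limit} holds for $z_t$
whenever $\alpha n\to0$.

\section{Comparison to earlier proofs}

A proof has two tasks: to find the PCA of a path with orthonormal steps, and
to transfer the answer to the random walk.

For the first task, \citet{antognini18} replace Toeplitz matrices by circulant
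ones. Their final formulas are correct, but the replacement does not preserve
the leading eigenvalues. The circulant second difference matrix has
eigenvalues $2-2\cos(2\pi k/n)$, which would give each ratio $3/(\pi^2k^2)$
twice. \citet{moore17} instead identify the pseudoinverse of $G_0$ as the
Laplacian of a path and quote its eigenvalues. That route is exact, and it can
be completed by verifying the pseudoinverse and then the cosine eigenvectors,
including the two boundary rows. Eq.~\ref{eq:steps} rests on the same
trigonometry, but it needs only a first difference, with no inverse and no
eigenvalue equation.

The larger saving is in the second task. The replacement of $RR^T$ by $I$ in
those two papers needs more than a finite covariance, and it is impossible
when $n>d$, since $RR^T$ is then singular. \citet{onatski21} avoid it. After
diagonalizing through a tridiagonal inverse, they estimate covariances of
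quadratic forms in independent scalar innovations with bounded fourth moments
and identify the components one after another. Their model allows general
serial dependence, which ours does not. For independent steps, the few lines
leading to Eq.~\ref{eq:doob} replace all of the moment computations. They
never refer to the coordinates of a step, and the one bound controls the
eigenvalues, the total variance, and the trajectory at every time.

\section{Conclusions}

The PCA of a high dimensional random walk is a Lissajous curve because the two
have nearly the same pairwise distances. For independent, identically
distributed steps with mean zero and finite covariance, this happens exactly
when the distance between the two ends of the walk concentrates at its root
mean square value.

\end{document}
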